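# Two-Timescale Edge Resource Provisioning on Metric Networks: An Offline O(log log N)-Approximation with a Matching Integrality Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge network provisions virtual machines (VMs) once per time frame and redistributes workload in every time slot. We ask how much the integrality of VM counts costs in this two-timescale model when routing costs form a fixed metric, such as geographic distance. Let $K$ be the number of power-of-two classes of VM sizes, $T$ the number of frames, and $N$ the number of cloudlets times the total number of slots. For the offline problem, we give a randomized algorithm with expected polynomial running time and approximation ratio $O(\log(2+\min\{K,T,\log N\}))$. It allows arbitrary time-varying prices, switching costs and workloads, and it violates no capacity. With a bounded number of VM sizes, the ratio is a constant for every metric and every horizon. The guarantee is relative to the strongest relaxation that convexifies each slot separately. We prove a matching integrality gap for that relaxation, even when the cloudlets lie on a line.**

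## I. Introduction

Requests can be redirected between edge cloudlets much faster than VMs can be booted. You, Jiao, Bhattacharya and Zhang [1] capture this in a model where one integer provisioning decision serves a whole frame of workloads. They identify two obstacles: uncertainty about future inputs, and intractability even when all inputs are known.

This paper concerns the second obstacle. In [1], intractability is attributed to an embedded covering problem. The rounding factor stated there grows with the number and the capacities of the cloudlets, and it is infinite when a request can be served locally at no routing cost. The experiments of [1], however, use geographic distances and a single VM type. This suggests a question: *on a geographic network, which features of the model actually make integer provisioning expensive?*

Known tools do not answer it. Metric capacitated facility location has constant-factor approximations [2], [3], but they handle one workload in one period. Facility leasing has a constant-factor approximation [4], but it has no capacities, and it relies on shifting a lease in time at no extra cost, which spot prices forbid. General covering methods [5] lose a logarithmic factor.

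We prove the following for the offline problem with a fixed metric.

1. **Approximation.** There is an $O(\log(2+\min\{K,T,\log N\}))$-approximation (Theorem 4). The ratio is always $O(\log\log N)$. It is constant when there are boundedly many VM sizes, or when all sizes are within a constant factor. To our knowledge, no sublogarithmic ratio was known even for identical VMs.
2. **Workload-oblivious rounding.** Any fractional schedule can be rounded without seeing any workload. Its provisioning cost grows by a factor $O(\log(2+\min\{K,T\}))$. Every possible workload is then served within a constant factor of its convexified cost (Corollary 1).
3. **Tightness.** The integrality gap of the slot-wise convex relaxation has the same order as our ratio, even on a line (Theorem 5). This is a lower bound for the relaxation, not a hardness result.

Two new arguments give the upper bound. The first is a sampling procedure for weighted intervals located in an arbitrary metric. It gives disjoint groups of fractional VMs proportionally many nearby real VMs, in all frames at once. The second turns the dual prices of any badly served slot into a violated linear inequality.

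## II. Model Formulation

### A. Settings and Notations

**Cloudlets and Timescales.** There is a set $J$ of $n$ cloudlets, and there are frames $1,\dots,T$. Frame $t$ consists of a set $S_t$ of slots. We write $S=\sum_t|S_t|$ and $N=nS$.

**Workload and Distribution.** Cloudlet $i$ receives workload $\lambda_{is}$ in slot $s$. Moving one unit from $i$ to $j$ costs $a_{ij}$. Our structural assumption is that $a$ is the same in all slots, is symmetric, has $a_{ii}=0$, and obeys the triangle inequality. Distinct cloudlets may be at distance zero.

**Resources and Provisioning.** Table I lists the other inputs. All are nonnegative rationals written in binary. We let $K$ be the number of distinct values of $\lfloor\log_2 e_j\rfloor$. Throughout, a power of two may have a negative exponent.

TABLE I: Notations

| Symbol | Meaning at cloudlet $j$ |
|---|---|
| $b_{jt}$ | Price of running one VM in frame $t$ |
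| $c_j$ | Cost of switching on one VM |
| $d_j$ | Loss per unit of workload above the provisioned amount |
| $e_j>0$ | VM size, i.e., the workload one VM processes per slot |
| $C_j\in\{1,2,\dots\}$ | Maximum number of VMs |

### B. Problem Formulation

Given VM counts $y$, the cost of slot $s$ is

$$
f_s(y)=\min_{x,h\ge0}\Big\{\sum_{i,j}a_{ij}x_{ij}+\sum_jd_jh_j:\ \sum_jx_{ij}=\lambda_{is}\ \forall i,\ \ \sum_ix_{ij}\le e_jy_j+h_j\ \forall j\Big\}. \tag{1}
$$

With $y_{j0}=0$, the problem is

$$
\min\ \sum_{t,j}\big(b_{jt}y_{jt}+c_j(y_{jt}-y_{j,t-1})^+\big)+\sum_t\sum_{s\in S_t}f_s(y_t),\qquad y_{jt}\in\{0,\dots,C_j\}. \tag{2}
$$

This is problem $\mathbf{P_L}$ of [1] with metric routing costs, where we index $y$ by the frame it serves. We call the first sum the *provisioning cost* and the second the *service cost*. The optimum is $\mathrm{OPT}$.

**The Relaxation.** Simply allowing real $y$ in (2) has an unbounded gap, because a tiny workload can use a tiny fraction of a VM. We instead define, for real $0\le y\le C$,

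$$
g_s(y)=\min\{\mathbb E f_s(O):\ O\text{ is a random integer vector},\ 0\le O\le C,\ \mathbb E O=y\}.
$$

This is the largest convex function on the box that is at most $f_s$ at integer points. It is nonincreasing, since any larger mean can be reached by randomly raising coordinates of $O$ to their capacities.

Let $\mathrm{LP}$ be the optimum of (2) with real $y$ and with $g_s$ in place of $f_s$. Then $\mathrm{LP}\le\mathrm{OPT}$. No relaxation that replaces each $f_s$ by a convex lower bound is stronger.

**Challenges.** Two difficulties arise in using this relaxation.

- *Coupling.* Switching costs tie the frames together, while the set of cheap cloudlets changes over time. We cannot cluster and round each frame separately.
- *Hard capacities.* One convenient VM cannot be copied to serve many nearby demands. Large and small VMs are also not interchangeable.

## III. Two-Timescale Rounding Framework

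We first turn schedules into leases. A slow-timescale algorithm then rounds fractional leases. A fast-timescale algorithm checks each slot and either accepts the result or returns a cut.

### A. Problem Transformation

Following the interval reduction of [6], we partition the frames into *epochs*, separately for each cloudlet $j$. Starting at the first unused frame, take the longest run of frames whose total price is at most $c_j$. If that first frame alone costs more than $c_j$, it forms an epoch by itself.

A *lease* is a pair $v=(j,I)$, where $I$ is an epoch of $j$. It is *active* in the frames of $I$, and it costs $\kappa_v=c_j+\sum_{t\in I}b_{jt}$. It inherits its location, its size $e_v$ and its capacity $C_v$ from $j$.

Each cloudlet has exactly one active lease in each frame. Hence a lease vector $q$ with $0\le q_v\le C_v$ defines a schedule, and we write $q_t$ for its VM counts in frame $t$.

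### B. Decomposition across Timescales

Fix a budget $B>0$ and put $\theta=B/N$ and $M=4096$. Given a fractional lease vector $q$, assign the *weights* $w_v=Mq_v$. A lease is *large* if $w_v\ge1$ and *small* otherwise.

Let $V(t,\sigma)$ be the set of leases that are active in frame $t$ and have size at least $\sigma$. A *$(t,\sigma,R)$-bundle* is a set of small leases of $V(t,\sigma)$ that has weight at least $1$ and lies within distance $R$ of some cloudlet. We want to buy VMs near every bundle.

**Layouts.** A *layout* gives every lease a closed real interval $W_v$, called its *window*, and an *offset* $o_v\in[0,\infty]$. In a layout, define

$$
\operatorname{rad}(Q)=\min_{i\in J}\ \max_{v\in Q}\ \max\{a_{iv},o_v\}.
$$

A family of layouts *serves* $(\sigma,R)$ if, for every $t$ with $V(t,\sigma)\neq\emptyset$, there are a layout and a point $p$ such that

$$
V(t,\sigma)=\{v:\ p\in W_v,\ o_v\le R\}. \tag{3}
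$$

We consider three families. An epoch is viewed as the real interval from its first frame to its last.

| Family | One layout for each | Window $W_v$ | Offset $o_v$ |
|---|---|---|---|
| (a) | value $\sigma=2^{\lfloor\log_2e_j\rfloor}$ | epoch of $v$ | $0$ if $e_v\ge\sigma$, else $\infty$ |
| (b) | frame $t$ | $[0,e_v]$ | $0$ if $v$ is active in $t$, else $\infty$ |
| (c) | power of two $\omega\in[\theta,384B]$ | epoch of $v$ | $\omega/e_v$ |

Family (a), with $p=t$, and family (b), with $p=\sigma$, serve all pairs of powers of two. Family (c), with $p=t$ and $\omega=\sigma R$, serves those pairs with $\sigma R\in[\theta,384B]$. We use the smallest family. Its size is

$$
L\le\min\{K,\ T,\ \log_2N+10\},
$$

and we set $\Lambda=\lceil16\ln(80L)\rceil$.

**Slow-Timescale Algorithm: Peeling.** Algorithm 1 works in one layout, on a private copy of $U$. It deletes leases one at a time and gives each deleted lease two *guards*.

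> **Algorithm 1:** Peel$(U,\mu,\text{rank})$
>
> Call $Q\subseteq U$ a *candidate* if $w(Q)\ge\mu$ and its windows share a point. While a candidate exists:
>
> 1. Take a candidate $Q$ of least rank.
> 2. For $v\in Q$, let $G_v^-$ be the leases of $Q$ whose windows start no later than $W_v$. Let $G_v^+$ be those whose windows end no earlier than $W_v$.
> 3. Choose $v\in Q$ with $w(G_v^-)\ge\mu/2$ and $w(G_v^+)\ge\mu/2$. Record these two guards and the value $\text{rank}(Q)$ for $v$. Delete $v$ from $U$.

**Slow-Timescale Algorithm: Rounding.** Algorithm 2 draws two samples per round. The first supplies nearby VMs, called *hubs*. The second adds capacity where many leases share a hub. Leases for which either sample fails go to the next round with larger weight. The weights are changed on a working copy only.

> **Algorithm 2:** Rounding
>
> Let $F$ be the set of small leases of positive weight, and let $Y=\emptyset$. While $F\ne\emptyset$:
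>
> 1. Remove $Y^0=\{v\in F:\Lambda w_v\ge1\}$ from $F$.
> 2. Draw independent sets $Y^1,Y^2\subseteq F$. Each contains every $v$ independently with probability $\Lambda w_v$.
> 3. In each layout, do the following.
>    - Run Peel$(F,1/4,\operatorname{rad})$, and let $r_v$ be the rank recorded for $v$. *Mark* a deleted lease if one of its guards misses $Y^1$. Otherwise choose one member of $Y^1$ in each guard as a hub of that lease.
>    - For each $u\in Y^1$, let $\mathrm{St}(u)$ be the set of leases that have $u$ as a hub. For each $\mu\in\{1,2,4,\dots\}$ with $\mu\le w(\mathrm{St}(u))$, run Peel$(\mathrm{St}(u),\mu,Q\mapsto\max_{v\in Q}r_v)$. Mark a deleted lease if one of its guards in this run has fewer than $\mu$ members of $Y^2$.
> 4. Add $Y^0\cup Y^1\cup Y^2$ to $Y$. Replace $F$ by the marked leases outside $Y$, multiply their weights by $4$, and erase the marks.
>
> Return $A$, where $A_v=\min\{C_v,\lceil Mq_v\rceil\}$ for large $v$, $A_v=1$ for $v\in Y$, and $A_v=0$ otherwise.

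**Fast-Timescale Algorithm.** We do not solve the relaxation. Instead we use the round-or-cut scheme of [7], which was applied to capacitated facility location in [3]. The variable $z_s$ stands for the cost of slot $s$.

> **Algorithm 3:** Round-or-Cut with budget $B$
>
> Run the ellipsoid method on the variables $(q,z)$. At each query point:
>
> 1. If one of $0\le q\le C$, $z\ge0$ or $\kappa\cdot q+\sum_sz_s\le B$ fails, return it as a cut.
> 2. Repeat Algorithm 2 until $\kappa\cdot A\le8\Lambda M\,\kappa\cdot q$.
> 3. If $f_s(A_t)\le216(z_s+n\theta)$ for all $t$ and all $s\in S_t$, accept $A$ and stop. Otherwise return the cut $z_s\ge\ell(q_t)$ given by Theorem 3.

The complete algorithm starts with $B$ equal to four times the cost of the empty schedule. It halves $B$ after each acceptance and returns the last accepted schedule. It stops early if it meets a schedule of cost zero.

## IV. Approximation Analysis

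Let $A$ be the last accepted lease vector and $B$ its budget. Unless the cost is zero, we establish the chain

$$
\operatorname{cost}(A)\ \le\ \kappa\cdot A+\sum_t\sum_{s\in S_t}f_s(A_t)\ \le\ (8\Lambda M+432)B\ \le\ 8(8\Lambda M+432)\,\mathrm{LP}. \tag{4}
$$

The first step comes from the lease transformation. The second restates the tests of Algorithm 3, using $Sn\theta=B$. The third holds because every budget of at least $4\,\mathrm{LP}$ is accepted.

### A. Lease Approximation

**Theorem 1.** *The schedule of a lease vector $q$ has provisioning cost at most $\kappa\cdot q$. Conversely, for any real schedule $y$, the lease vector $q_{(j,I)}=\max_{t\in I}y_{jt}$ satisfies $q_t\ge y_t$ for all $t$, and $\kappa\cdot q$ is at most four times the provisioning cost of $y$.*

*Proof.* See Appendix A. □

### B. Rounding Guarantee

**Theorem 2.** *Algorithm 2 runs in expected polynomial time, and $\mathbb E[\kappa\cdot A]\le4\Lambda M\,\kappa\cdot q$. Every outcome has the following property. Let $(\sigma,R)$ be a served pair, and take any $k$ pairwise disjoint $(t,\sigma,R)$-bundles. Then at least $k/11$ leases of $Y\cap V(t,\sigma)$ lie within distance $4R$ of their union.*

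*Proof.* See Appendix B. □

### C. Service Guarantee

**Theorem 3.** *Let $A$ be any outcome of Algorithm 2 on $q$. Let $s\in S_t$, $z\ge0$, $\theta>0$ and $Z=z+n\theta$. Suppose that all pairs of powers of two with $\sigma R\in[\theta,192Z]$ are served. If $f_s(A_t)>216Z$, then we can find in polynomial time an affine function $\ell$ with $\ell\le g_s$ on the box and $\ell(q_t)>z$. Its encoding length is polynomial in that of the instance and $\theta$.*

*Proof.* See Appendix C. □

**Corollary 1.** *On a fixed metric, any real schedule $y$ can be rounded in expected polynomial time, without access to the workloads, to a feasible integer schedule $A$ with two properties. The provisioning cost grows by a factor $O(\log(2+\min\{K,T\}))$. Moreover, $f_s(A_t)\le216\,g_s(y_t)$ holds simultaneously for every frame $t$ and every possible workload of a slot $s$.*

*Proof.* Form $q$ by Theorem 1. Round it as in step 2 of Algorithm 3, using the smaller of families (a) and (b). Theorems 1 and 2 bound the provisioning cost. For $z=g_s(q_t)$, the function $\ell$ of Theorem 3 cannot exist. Hence $f_s(A_t)\le216(g_s(q_t)+n\theta)$ for every $\theta>0$. Finally, $g_s(q_t)\le g_s(y_t)$. □

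### D. Approximation Ratio

**Theorem 4.** *For the offline problem (2) on a fixed metric, the algorithm of Section III runs in expected polynomial time. It always returns a feasible integer schedule with service cost $O(1)\cdot\mathrm{LP}$ and total cost*

$$
O\big(\log(2+\min\{K,T,\log N\})\big)\cdot\mathrm{LP}.
$$

*Proof.* See Appendix D. □

The bound on the service cost lets us tolerate fluctuating delays. Suppose the true cost of sending a unit from $i$ to $j$ lies in $[a_{ij},\rho a_{ij}]$ in every slot. Running the algorithm on $a$ then adds only $O(\rho)$ to the ratio.

The theorem also covers arbitrary explicit menus of leases. Represent each offer by its own cloudlet, with switching cost equal to the offer's cost. Its price is zero during the offer's interval and prohibitive elsewhere. Metric facility leasing with splittable demands, time-dependent costs, and uniform or unlimited capacities therefore has a constant-factor approximation.

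## V. Worst-Case Evaluation

Our constants are large and unoptimized, and we report no experiments. We instead evaluate the guarantee against worst-case instances.

### A. Tightness of the Ratio

**Theorem 5.** *For every integer $\delta\ge6$ there is an instance with cloudlets on a line, $C_j=c_j=1$, $K,T\le3^\delta$ and $\log N=O(\delta3^\delta)$, such that $\mathrm{OPT}\ge(\delta/14)\,\mathrm{LP}$.*

*Proof.* See Appendix E. □

Theorems 4 and 5 determine the worst ratio $\mathrm{OPT}/\mathrm{LP}$ over fixed-metric instances with $K\le m$. It is $\Theta(\log m)$ as $m\to\infty$. The same holds over instances with $T\le m$, and over instances with $\log N\le m$.

### B. Necessity of a Fixed Metric

If the metric may change arbitrarily between slots, the problem contains set cover already for $K=T=1$. A similar observation appears in [8].

Use one cloudlet of unit switching cost and zero price for each set, and one slot for each element. In that slot, one unit of workload appears at an extra cloudlet whose price is prohibitive. The sets containing the element are at distance zero from it. The remaining sets are at a prohibitively distant common point, and all losses are prohibitive. Cheap schedules are then exactly set covers. By [9], a ratio of $(1-\varepsilon)\ln S$ is NP-hard to achieve for every fixed $\varepsilon>0$.

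## VI. Related Work

**Provisioning with Switching Costs.** The model is from [1], whose algorithm is online and allows general routing costs. Our result is offline and gives no competitive ratio. For a single homogeneous data center, the integer offline problem is solvable in polynomial time [10]. The conversion of holding and acquisition costs into intervals is due to Gupta, Talwar and Wieder [6].

**Facility Location and Leasing.** For one slot, constant factors are known through local search [2] and through the relaxation of An, Singh and Svensson [3]. From [3] we take the plan of opening large variables outright and cutting when rounding fails. Our inequalities come from truncated transportation duals, whereas theirs come from multicommodity flows. The leasing algorithms of [4], [11] are uncapacitated, and they add a shifted copy on each side of every selected lease. Dynamic facility location [8], [12] is also uncapacitated, and it charges for reassigning clients.

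**Geometric Covering.** Selecting every object with probability proportional to its fractional weight, while always producing a cover, is the goal of quasi-uniform sampling [13], [14]. Our peeling order is inspired by that method. Bansal and Pruhs [15] used the method to pay only the logarithm of the number of size classes in a scheduling problem. Those results need set systems of low shallow-cell complexity, which balls in a general metric do not have. Theorem 2 avoids this requirement by enlarging radii by a constant factor. The rectangles in Appendix E are essentially those of Pach and Tardos [16]. We reprove the property we need, and our contribution there is the embedding into (2).

## VII. Conclusion

On a fixed metric, offline two-timescale provisioning has an $O(\log\log N)$-approximation, and a constant-factor approximation for boundedly many VM sizes. The slot-wise convex relaxation can have a large gap only when there are both many VM size classes and many frames, and we have determined the order of that gap. It remains open whether another method achieves a constant factor for arbitrary VM sizes.

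## Appendix

### A. Proof of Theorem 1

Booting $q_v$ VMs at the start of the epoch of $v$ and running them throughout it costs $\kappa_vq_v$. This gives the first claim.

For the second, fix $j$, and write $c=c_j$ and $b(U)=\sum_{t\in U}b_{jt}$. For a level $\xi>0$, split $\{t:y_{jt}\ge\xi\}$ into maximal runs $U$ of consecutive frames. The provisioning cost at $j$ is the integral over $\xi$ of $\sum_U(c+b(U))$. The lease cost at $j$ is the integral of the total cost of the epochs that meet these runs. It therefore suffices to consider one run $U$, meeting $p$ epochs.

Each interior epoch, together with the frame after it, lies in $U$ and has price above $c$. No frame is counted more than twice, so $(p-2)c\le2b(U)$. At most two of the epochs extend outside $U$. Such an epoch has several frames, so its price is at most $c$. The $p$ leases therefore cost at most

$$
pc+b(U)+2c\le4c+3b(U)\le4(c+b(U)).\qquad\square
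$$

### B. Proof of Theorem 2

**Peeling is well defined.** Consider the leases $v\in Q$ with $w(G_v^-)<w(Q)/2$. They all belong to the guard $G^-$ of the one that starts last, so their total weight is below $w(Q)/2$. The symmetric statement holds for $G^+$. Hence step 3 of Algorithm 1 has a valid choice.

A candidate of least rank is found by enumerating a window endpoint, a rank threshold and, for $\operatorname{rad}$, a center.

We use the following property of guards:

$$
\text{for every }p\in W_v,\text{ one guard of }v\text{ consists entirely of leases whose windows contain }p. \tag{5}
$$

To see this, let $p_0$ be a common point of the windows of $Q$. Use $G_v^-$ if $p\le p_0$, and $G_v^+$ otherwise.

**Cost.** Condition on the start of a round, and fix a lease $v$ and a layout. Each guard from the first peeling has weight at least $1/8$. It therefore misses $Y^1$ with probability at most $e^{-\Lambda/8}$.

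Now condition also on $Y^1$, which fixes all the second peelings. The lease $v$ belongs to at most two sets $\mathrm{St}(u)$. A guard with parameter $\mu$ contains at least $\Lambda\mu/2\ge2\mu$ members of $Y^2$ in expectation. By the Chernoff bound, it contains fewer than $\mu$ with probability at most $e^{-\Lambda\mu/16}$. Summing over all layouts,

$$
\Pr[v\text{ is marked}]\le L\Big(2e^{-\Lambda/8}+4\sum_{\mu=1,2,4,\dots}e^{-\Lambda\mu/16}\Big)\le10Le^{-\Lambda/16}\le\tfrac18 .
$$

Thus $v$ reaches round $i=0,1,\dots$ with probability at most $8^{-i}$. If it does, it is bought in that round with probability at most $2\Lambda4^iw_v$, where $w_v$ is its initial weight. Hence $\Pr[v\in Y]\le4\Lambda w_v$. Large leases have $A_v\le2w_v$, and the cost bound follows.

A lease leaves $F$ once $\Lambda4^iw_v\ge1$. So the number of rounds is polynomial in the encoding length of $q$.

**Bundles.** Fix the $k$ bundles, and a layout and point $p$ satisfying (3). Let $\Gamma$ be the set of leases of $V(t,\sigma)$ within distance $4R$ of the bundles' union.

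We maintain the invariant that every unsettled bundle $P$ has $w(P\cap F)\ge1$ at the start of a round, in the current weights. An unsettled bundle is treated as follows in a round.

- It is *settled directly* if one of its members is bought.
- Otherwise, it is *settled indirectly* if its marked members weigh less than $1/4$.
- Otherwise, it stays unsettled, and multiplying the weights by $4$ restores the invariant.

Since $F$ ends empty, every bundle is eventually settled.

Consider a round in which $k'$ bundles are settled directly, $k''$ are settled indirectly, and $\gamma$ leases of $\Gamma$ are bought. Disjointness gives $k'\le\gamma$. We show that $k''\le10\gamma$.

Let $P$ be settled indirectly. As long as the undeleted part of $P\cap F$ weighs at least $1/4$, it is a candidate of rank at most $R$ in the first peeling. So the members of $P$ that are deleted with $r_v\le R$ weigh more than $3/4$. The unmarked ones among them weigh more than $1/2$. Let $\Omega$ collect these unmarked leases over all $k''$ bundles, so that $w(\Omega)\ge k''/2$.

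By (5), each $v\in\Omega$ has a hub $u$ with $p\in W_u$. The leases $u$ and $v$ lie in a common set $Q$ with $\operatorname{rad}(Q)\le R$. Hence $o_u\le R$ and $a_{uv}\le2R$, and (3) gives $u\in\Gamma\cap Y^1$. Assign $v$ to this hub, and let $\Omega_u\subseteq\mathrm{St}(u)$ be the set assigned to $u$. The sets with $w(\Omega_u)<1$ have total weight at most $\gamma$.

Suppose now that $w(\Omega_u)\ge1$, and take the power of two with $\mu\le w(\Omega_u)<2\mu$. In the peeling of $\mathrm{St}(u)$ with parameter $\mu$, the set $\Omega_u$ is a candidate of rank at most $R$ until one of its members is deleted. Let $v$ be the first such member. Every lease $v'$ in its guards then has $r_{v'}\le R$. Since $u$ is a hub of $v'$, this gives $o_{v'}\le R$ and $a_{v'u}\le2R$, and so $a_{v'v}\le4R$.

By (5) and (3), one of these guards lies inside $\Gamma$. Since $v$ is unmarked, that guard has at least $\mu$ members of $Y^2$. Therefore

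$$
w(\Omega_u)<2\,|\mathrm{St}(u)\cap Y^2\cap\Gamma| .
$$

Each lease lies in at most two sets $\mathrm{St}(u)$, so these sets $\Omega_u$ have total weight at most $4\gamma$.

Altogether, $k''/2\le w(\Omega)\le5\gamma$, and so $k'+k''\le11\gamma$. No lease is bought in two rounds. Summing over the rounds gives $k\le11|Y\cap\Gamma|$. □

### C. Proof of Theorem 3

Identify each cloudlet with its lease that is active in frame $t$. Restrict $A$, $q$ and $Y$ to these leases, and drop the indices $s$ and $t$.

**Step 1: Capping the losses.** Replace each $d_j$ by $\min\{d_j,\Delta\}$. Start from $\Delta=\max_jd_j$, and halve $\Delta$ until $f(A)\le432Z$. One halving reduces $f(A)$ by at most half, so we end with

$$
216Z<f(A)\le432Z. \tag{6}
$$

There are polynomially many halvings, because $f(A)\le\Delta\sum_i\lambda_i$ and $Z\ge n\theta$. Capping only lowers $f$, so a lower bound on the capped function is also valid for the original one. From now on, $d$ and $f$ are capped.

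**Step 2: Dual prices.** The dual of (1) maximizes $\sum_i\lambda_i\pi_i-\sum_je_jy_j\phi_j$ subject to $\pi_i\le a_{ij}+\phi_j$ and $0\le\phi\le d$. Take basic optimal primal and dual solutions at $y=A$.

Replace both $\pi_i$ and $\phi_i$ by $\min_j(a_{ij}+\phi_j)$. This preserves feasibility, does not lower $\pi$, and does not raise $\phi$. We may thus assume that $\pi=\phi$ and that $\phi$ is $1$-Lipschitz. Complementary slackness gives

$$
x_{ij}>0\Rightarrow\phi_i-\phi_j=a_{ij},\qquad h_j>0\Rightarrow\phi_j=d_j,\qquad \phi_j>0\Rightarrow\sum_ix_{ij}=e_jA_j+h_j. \tag{7}
$$

Put $\Xi=\sum_{u\in Y}e_u\phi_u$ and $\alpha=\max\{108,\lceil\Xi/(8Z)\rceil\}$. Then

$$
\Xi\le8\alpha Z,\qquad\text{and}\qquad\Xi\ge4\alpha Z\ \text{ if }\alpha>108. \tag{8}
$$

**Step 3: Light leases are sparse.** For a small lease $j$ with $\phi_j>0$, choose powers of two $\sigma_j$ and $R_j$ with

$$
\sigma_j\le e_j<2\sigma_j,\qquad3\phi_j/\alpha\le R_j<6\phi_j/\alpha .
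$$

Let $P_j$ be the set of small leases of size at least $\sigma_j$ within distance $R_j$ of $j$. Call $j$ *heavy* if $w(P_j)\ge1$. All other small leases, including those with $\phi_j=0$, are *light*.

For each cloudlet $i$, let $E_i=\{j\text{ light}:\alpha a_{ij}<\phi_i\}$. We claim that

$$
q(E_i)\le1/M. \tag{9}
$$

If $E_i\ne\emptyset$, let $j$ be a member of least size. Then $\phi_j>(1-1/\alpha)\phi_i>0$. Every $v\in E_i$ satisfies $a_{jv}<2\phi_i/\alpha\le3\phi_j/\alpha\le R_j$, so $E_i\subseteq P_j$. Since $j$ is light, $w(E_i)<1$, which proves (9).

**Step 4: Heavy leases are paid for.** We claim that

$$
\sum_{j\text{ heavy}}w_je_j\phi_j\le1056\,\Xi+\alpha n\theta. \tag{10}
$$

Group the heavy leases by the pair $(\sigma_j,R_j)$. Let $X$ be a nonempty group, with pair $(\sigma,R)$. Each $j\in X$ has $\alpha R/6<\phi_j\le\alpha R/3$, and therefore $e_j\phi_j\le\frac23\alpha\sigma R$. Since $\phi$ is $1$-Lipschitz and $\alpha\ge108$,

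$$
\phi_u>\alpha R/12\quad\text{for every }u\text{ within distance }9R\text{ of }X. \tag{11}
$$

Let $\omega$ be the power of two in $[96Z,192Z)$, and suppose that $\sigma R\ge\omega$. For $j\in X$, the set $P_j$ is then a $(t,\omega/R,R)$-bundle, and this pair is served. Theorem 2 gives some $u\in Y$ with $e_u\ge\omega/R$ within distance $5R$ of $j$. By (11), $\Xi>\alpha\omega/12\ge8\alpha Z$, which contradicts (8). Hence $2\sigma R\le\omega<192Z$.

The groups with $\sigma R<\theta$ together contribute at most $\alpha n\theta$ to (10). For every other group, the pair $(\sigma,2R)$ is served, and we build bundles as follows.

Choose a maximal pairwise disjoint family among the sets $P_j$ with $j\in X$. If $j\in X$ lies outside their union, then $P_j$ meets a chosen set $P_{j'}$, so $a_{jj'}\le2R$. Add $j$ to one such set. The enlarged sets are disjoint, they cover $X$, and each weighs at least $1$. Every small lease weighs less than $1$, so each of these sets splits into parts with weights in $[1,3)$.

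We obtain at least $w(X)/3$ disjoint $(t,\sigma,2R)$-bundles, all within distance $R$ of $X$. Theorem 2 gives at least $w(X)/33$ leases $u\in Y$ of size at least $\sigma$ within distance $9R$ of $X$. By (11), each of them satisfies

$$
\sigma\le e_u,\qquad R<12\phi_u/\alpha. \tag{12}
$$

The group contributes at most $\frac23\alpha\sigma R\,w(X)$ to (10). This is covered by charging $22\alpha\sigma R$ to each of these leases.

For a fixed $u$, the sum of $\sigma R$ over all powers of two satisfying (12) is at most $2e_u\cdot24\phi_u/\alpha$. So $u$ is charged at most $1056\,e_u\phi_u$ in total, which proves (10).

**Step 5: A valid inequality.** Let $O$ be any integer vector with $0\le O\le C$. Define

$$
\psi_i=\min\Big\{\phi_i,\ \min_{j\text{ light},\ O_j\ge1}\alpha a_{ij}\Big\},
$$

where an empty minimum is $\infty$. Then $0\le\psi\le\phi$ and $\psi$ is $\alpha$-Lipschitz. So $(\psi/\alpha,\psi/\alpha)$ is dual feasible. Weak duality and the last implication of (7) give

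$$
\alpha f(O)\ge\sum_j(\lambda_j-e_jO_j)\psi_j=\sum_{i,j}x_{ij}(\psi_i-\psi_j)+\sum_jh_j\psi_j+\sum_je_j(A_j-O_j)\psi_j. \tag{13}
$$

If $O(E_i)=0$, then $\psi_i=\phi_i$. Otherwise $O(E_i)\ge1$. Considering these two cases gives

$$
\psi_i\ge\phi_i\big(1-O(E_i)\big),\qquad\psi_i-\psi_j\ge a_{ij}\big(1-(\alpha+1)O(E_i)\big)\ \text{ whenever }x_{ij}>0 .
$$

The second inequality uses (7) and $\psi_j\le\phi_j$ in the first case, and the Lipschitz bound in the second.

Let $H$ be the set of large leases with $A_j=C_j$. Their terms in the last sum of (13) are nonnegative, and we drop them. Light leases have $O_j\psi_j=0$, and all leases have $O_j\psi_j\le O_j\phi_j$. Hence $f(O)\ge\ell(O)$, where $\ell$ is the affine function defined by

$$
\begin{aligned}
\alpha\,\ell(O)={}&\sum_{i,j}a_{ij}x_{ij}\big(1-(\alpha+1)O(E_i)\big)+\sum_jd_jh_j\big(1-O(E_j)\big)\\
&+\sum_{j\notin H}e_jA_j\phi_j\big(1-O(E_j)\big)-\sum_{j\notin H,\ j\text{ not light}}e_j\phi_jO_j .
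\end{aligned}
$$

Taking expectations over $O$ shows that $\ell\le g$ on the box.

The coefficients come from basic solutions at the integer point $A$, and from the integer $\alpha\le109+\Xi/(8n\theta)$. Their encoding length is thus polynomial, independently of $q$ and $z$.

**Step 6: The inequality is violated.** Evaluate $\alpha\ell$ at $q$, using (9).

- The first two sums total at least $(1-\frac{\alpha+1}{M})f(A)$.
- A large lease $j\notin H$ has $A_j\ge Mq_j$, so its net contribution to the last two sums is nonnegative.
- By (10), the small leases contribute at least $(1-\frac1M)\Xi-\frac1M(1056\,\Xi+\alpha n\theta)$ to the last two sums. This is at least $\Xi/2-\alpha n\theta$.

Therefore

$$
\alpha\,\ell(q)+\alpha n\theta\ \ge\ \Big(1-\frac{\alpha+1}{M}\Big)f(A)+\frac{\Xi}{2}. \tag{14}
$$

If $\alpha=108$, the right side is at least $f(A)/2>\alpha Z$ by (6). If $\alpha>108$, then (6) and (8) show that it is at least $-\frac{432}{M}\alpha Z+2\alpha Z>\alpha Z$. In both cases, $\ell(q)>Z-n\theta=z$. □

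### D. Proof of Theorem 4

A query point that passes step 1 of Algorithm 3 has $z_s\le B$. Also $n\theta\le B$, so $192(z_s+n\theta)\le384B$. Theorem 3 therefore applies with any of the three families. By Theorem 2 and Markov's inequality, step 2 takes at most two trials in expectation.

All cuts have polynomially bounded encoding length. After polynomially many queries, the ellipsoid method thus either accepts or certifies that the returned inequalities have no common solution [17].

Suppose $B\ge4\,\mathrm{LP}$. Apply Theorem 1 to an optimal solution of the relaxation, and set $z_s=g_s(q_t)$. Since $g_s$ is nonincreasing, this point satisfies the budget constraint. It also satisfies every possible cut. So every such budget is accepted, including the initial one.

An accepted schedule costs at most $(8\Lambda M+432)B$. The cost of an integer schedule is either zero or at least $2^{-\mathrm{poly}}$ in the input length. After polynomially many halvings, we therefore either find a schedule of cost zero or reach a budget that is not accepted.

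In the latter case, the last accepted budget is below $8\,\mathrm{LP}$. This proves (4), and the service cost is at most $432B\le3456\,\mathrm{LP}$. Finally, $\Lambda=O(\log(2+\min\{K,T,\log N\}))$. □

### E. Proof of Theorem 5

**The rectangles.** Let $D=3^\delta$. Identify the $D\times D$ grid with the pairs $(x,y)$ of ternary strings of length $\delta$, each ordered lexicographically. For $1\le k\le\delta$, a *rectangle of level $k$* fixes the digits $x_1,\dots,x_k$ and $y_1,\dots,y_{\delta-k+1}$, subject to $x_k=y_{\delta-k+1}$. There are $\nu=\delta3^\delta$ rectangles.

Call a grid point *deep* if it lies in at least $\delta/6$ rectangles. We show that any choice of at most $\nu/2$ rectangles leaves a deep point uncovered.

For $0\le k\le\delta$, a *$k$-cell* fixes $x_1,\dots,x_k$ and $y_1,\dots,y_{\delta-k}$. Consider the points of the cell that lie in no chosen rectangle of level at most $k$. The *value* of the cell is the largest number of rectangles of level at most $k$ that contain one such point. A point attaining the value is a *witness*. All $0$-cells have value zero, and the next step shows inductively that witnesses exist.

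A *block of level $k$* fixes $x_1,\dots,x_{k-1}$ and $y_1,\dots,y_{\delta-k}$. It contains three rectangles of level $k$. It splits into three $(k-1)$-cells, with values $V_1\ge V_2\ge V_3$, and it also splits into three $k$-cells.

Changing $x_k$ does not affect rectangles of lower level. By changing this digit, the witness for $V_1$ can enter two of the $k$-cells without entering a rectangle of level $k$. The witness for $V_2$ can enter the third in the same way. The three new values thus sum to at least $2V_1+V_2$. This is at least the old sum, and it is strictly larger unless $V_1=V_3$.

If $V_1=V_3$ and the block has an unchosen rectangle, then one witness can move into that rectangle and gain one. So every block with an unchosen rectangle raises the sum by at least one.

At least $\nu/6$ blocks have an unchosen rectangle. Hence one of the $3^\delta$ final cells has value at least $\delta/6$, and its witness is an uncovered deep point.

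**The instance.** Number the columns by frames $t\in\{1,\dots,D\}$ and the rows by $r\in\{1,\dots,D\}$. Put $\beta=2\nu D^2$ and $\eta=\beta^{-2D}D^{-2}$.

- For each rectangle $[t_1,t_2]\times[r_1,r_2]$, create a cloudlet at position $\eta\beta^{r_1}$ with VM size $\beta^{r_2}$. Its price is $0$ in frames $t_1,\dots,t_2$ and $\nu$ in all other frames.
- Create a source cloudlet at position $0$, with VM size $\beta$ and price $\nu$ in every frame.
- Give all cloudlets $C_j=c_j=1$ and $d_j=\eta\beta^{D+1}$.
- For each deep point $(t,r)$, give frame $t$ a batch of $\beta^{2(D-r)}$ slots, each with workload $\beta^r$ at the source. Pad every frame to $D\beta^{2D}$ slots with empty slots.

Then $K,T\le D$ and $\log N=O(D\log\beta)=O(\delta3^\delta)$.

**Fractional cost.** One VM whose rectangle contains $(t,r)$ serves the whole batch at cost at most $\beta^{2(D-r)}\cdot\beta^r\cdot\eta\beta^r=D^{-2}$. Run $6/\delta$ of a VM at each rectangle's cloudlet during its zero-price frames. For each deep point, this vector dominates the mean of one VM chosen uniformly among the rectangles containing the point. There are at most $D^2$ batches, so

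$$
\mathrm{LP}\le6\nu/\delta+1\le7\nu/\delta .
$$

**Integer cost.** A schedule of cost below $\nu$ runs VMs only at price zero. Suppose that no VM running in frame $t$ has a rectangle containing the deep point $(t,r)$. Then every running VM has $r_2<r$ or $r_1>r$.

The VMs of the first kind have total size at most $\nu\beta^{r-1}\le\beta^r/2$. So at least half of the batch's workload pays at least $\eta\beta^{r+1}$ per unit, in routing cost or in loss. The batch then costs at least $\beta/(2D^2)=\nu$, a contradiction.

The rectangles of the cloudlets that are switched on therefore cover all deep points, and there are more than $\nu/2$ of them. Hence $\mathrm{OPT}\ge\nu/2\ge(\delta/14)\,\mathrm{LP}$. □

## References

[1] W. You, L. Jiao, S. Bhattacharya, and Y. Zhang, "Dynamic distributed edge resource provisioning via online learning across timescales," in *IEEE SECON*, 2020.

[2] M. Bansal, N. Garg, and N. Gupta, "A 5-approximation for capacitated facility location," in *ESA*, 2012.

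[3] H.-C. An, M. Singh, and O. Svensson, "LP-based algorithms for capacitated facility location," in *IEEE FOCS*, 2014. arXiv:1407.3263.

[4] C. Nagarajan and D. P. Williamson, "Offline and online facility leasing," *Discrete Optimization*, vol. 10, no. 4, pp. 361–370, 2013.

[5] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, no. 4, pp. 385–393, 1982.

[6] A. Gupta, K. Talwar, and U. Wieder, "Changing bases: Multistage optimization for matroids and matchings," in *ICALP*, 2014. arXiv:1404.3768.

[7] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *ACM-SIAM SODA*, 2000.

[8] D. Eisenstat, C. Mathieu, and N. Schabanel, "Facility location in evolving metrics," in *ICALP*, 2014.

[9] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *ACM STOC*, 2014.

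[10] S. Albers and J. Quedenfeld, "Optimal algorithms for right-sizing data centers," in *ACM SPAA*, 2018. arXiv:1807.05112.

[11] M. S. de Lima, M. C. San Felice, and O. Lee, "Facility leasing with penalties," arXiv:1610.00575, 2016.

[12] H.-C. An, A. Norouzi-Fard, and O. Svensson, "Dynamic facility location via exponential clocks," in *ACM-SIAM SODA*, 2015.

[13] K. Varadarajan, "Weighted geometric set cover via quasi-uniform sampling," in *ACM STOC*, 2010.

[14] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe, "Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling," in *ACM-SIAM SODA*, 2012.

[15] N. Bansal and K. Pruhs, "The geometry of scheduling," in *IEEE FOCS*, 2010.

[16] J. Pach and G. Tardos, "Tight lower bounds for the size of epsilon-nets," *Journal of the AMS*, vol. 26, no. 3, pp. 645–658, 2013. arXiv:1012.1240.

[17] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988, ch. 6.
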